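# k-median with a learned norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the degree-corrected block model for an order-$K$ tensor with $p$ nodes, $r$ balanced clusters and independent centered noise. For sub-Gaussian noise, fixed $r$ and fixed signal strength, Hu bounded the degree-weighted misclassification rate of weighted k-median by $O(p^{-K/4})$. We run k-median in a norm chosen by a convex program and add a leave-one-out step. This polynomial-time method has expected error of order $(r/p)^{(K-1)/2}$ divided by the signal-to-noise ratio, and we prove that this rate is minimax. The individual degrees are unrestricted, and only the average noise variance needs to be bounded. The signal-to-noise ratio must exceed a constant multiple of $r^{(K+1)/2}p^{-K/4}$, with an extra factor $(\log p)^{1/4}$ when $K$ is odd and the noise is not assumed sub-Gaussian.

## 1 Problem

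Fix $K\ge2$ and let $2\le r\le p$. We observe

$$\mathcal A=\mathcal X+\mathcal E,\qquad \mathcal X_{j_1,\ldots,j_K}=\theta_{j_1}\cdots\theta_{j_K}\,\mathcal S_{z_{j_1},\ldots,z_{j_K}},$$

where $z:[p]\to[r]$ is onto, $\theta_j>0$, and $\mathcal E$ has independent mean-zero entries. Write $A_j,X_j,E_j\in\mathbb R^N$, with $N=p^{K-1}$, for the rows of the mode-1 unfoldings, and $S_a$ for the rows of the unfolded core. Put

$$v_j=\mathbb E\|E_j\|_2^2,\qquad V=\sum_jv_j,\qquad I_a=\{j:z_j=a\},\qquad m_a=\sum_{j\in I_a}\theta_j .$$

The loss is

$$\ell(\hat z,z)=\frac1p\min_\pi\sum_{j:\hat z_j\ne\pi(z_j)}\theta_j ,$$

where $\pi$ ranges over permutations of $[r]$. For constants $\beta>1$ and $0<\delta<1$, let $\mathcal P$ be the set of parameters such that, for all $a\ne b$,

$$\frac p{\beta r}\le|I_a|\le\frac{\beta p}r,\quad \Big|\frac{m_a}{|I_a|}-1\Big|\le\delta,\quad \|S_a\|_2\ge r^{(K-1)/2}\alpha,\quad \Big\|\frac{S_a}{\|S_a\|_2}-\frac{S_b}{\|S_b\|_2}\Big\|_2\ge\Delta .$$

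Call the noise $\sigma$-sub-Gaussian if $\mathbb Ee^{t\epsilon}\le e^{t^2\sigma^2/2}$ for every entry $\epsilon$ and all $t$. For such noise and fixed $r$, Hu [12] obtains

$$\ell\lesssim \frac{\sigma}{\alpha\Delta}\,p^{-K/4}\tag{1}$$

by applying weighted k-median in the $\ell_1$ norm to a spectral estimate of $\mathcal X$. The same note treats k-means when $\max_j\theta_j$ is bounded. We cluster the raw rows $A_j$ instead, and let the data choose the norm.

Let $\mathcal Q$ be the set of positive semidefinite matrices $\Sigma$, indexed by tuples $l,l'\in[p]^{K-1}$, that have unit diagonal and satisfy the following for each coordinate $k$:

- **(Q1)** $\Sigma_{l,l'}$ is unchanged when $l_k$ and $l'_k$ are exchanged.
- **(Q2)** If $l_k=l'_k$, then $\Sigma_{l,l'}$ does not depend on this common value.

The set $\mathcal Q$ is compact and convex. It contains the identity, and it contains $ww^T$ whenever $w$ is a tensor product of $K-1$ sign vectors. Each $\Sigma\in\mathcal Q$ defines a seminorm $\|v\|_\Sigma=(v^T\Sigma v)^{1/2}$. Write $v^\Sigma=v/\|v\|_\Sigma$, with $v^\Sigma=0$ if $\|v\|_\Sigma=0$.

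For $J\subseteq[p]$, define the fractional cost of fitting the rows in $J$ with $r-1$ rays:

$$F_J(\Sigma)=\min_{x,y}\sum_{i,k\in J}x_{ik}\min_{t\ge0}\|A_i-tA_k\|_\Sigma,$$

subject to $\sum_kx_{ik}=1$, $0\le x_{ik}\le y_k$ and $\sum_ky_k\le r-1$. We look for a norm in which one ray too few fits badly. The algorithm has three steps.

1. **Norms.** For $J=[p]$ and for each $J=[p]\setminus\{j\}$, use only the rows in $J$ to find $\Sigma_J\in\mathcal Q$ with
$$F_J(\Sigma_J)\ge\tfrac12\max_{\Sigma\in\mathcal Q}F_J(\Sigma).\tag{2}$$
Denote these matrices by $\hat\Sigma$ and $\Sigma_{-j}$.

2. **k-median.** With weights $\omega_i=\|A_i\|_{\hat\Sigma}$, find labels $z^{(0)}$ and centers $\hat x_1,\ldots,\hat x_r$ such that
$$\sum_i\omega_i\big\|A_i^{\hat\Sigma}-\hat x_{z^{(0)}_i}\big\|_{\hat\Sigma}\le M\min_{x',z'}\sum_i\omega_i\big\|A_i^{\hat\Sigma}-x'_{z'_i}\big\|_{\hat\Sigma}.\tag{3}$$
Let $\hat I_a=\{i:z_i^{(0)}=a\}$, and write $\omega(I)=\sum_{i\in I}\omega_i$.

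3. **Relabeling.** Call $j$ a *hub* if $\omega_j>\frac14\omega(\hat I_{z_j^{(0)}})$. A hub keeps its label. For any other $j$, let $\mu_a$ be an $\omega$-weighted median of the distances
$$\big\|A_j^{\Sigma_{-j}}-A_i^{\Sigma_{-j}}\big\|_{\Sigma_{-j}},\qquad i\in\hat I_a,$$
and set $\hat z_j=\arg\min_a\mu_a$.

The only inputs are $\mathcal A$ and $r$. For fixed $K$ the running time is polynomial in $p$. Indeed, $F_J$ is nonnegative, and it is concave because it is a minimum of concave functions. A linear program gives its value and a supergradient at any positive definite point. Within its affine hull, $\mathcal Q$ lies between the Frobenius balls of radii $1$ and $N$ about the identity. The ellipsoid method therefore achieves (2) in polynomial time. Condition (3) can be met in polynomial time with an absolute constant $M\ge1$ [4]. We take all these routines to be deterministic.

Our first result needs no balance condition. Let $\lambda_j=\theta_j/m_{z_j}$ be the share of node $j$ in its cluster. Let $B_a$ be the mode-1 rows of the tensor $(m_{a_1}\cdots m_{a_K}\mathcal S_{a_1,\ldots,a_K})$ of block sums of $\mathcal X$. Define

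$$G=\min_{a\ne b}\min_{t\ge0}\|B_a-tB_b\|_2,\qquad L_p=\begin{cases}1,&K\text{ even},\\(\log p)^{1/4},&K\text{ odd}.\end{cases}$$

We assume $G>0$. Constants $c,C,C_0,C_1$ depend only on $K$ and $M$, and also on $\beta,\delta$ in statements about $\mathcal P$.

**Theorem 1** (Arbitrary degrees and variances)**.** *Suppose that $G\ge C_0L_p\,p^{K/4}\sqrt V$, or that the noise is $\sigma$-sub-Gaussian and $G\ge C_0\sigma p^{3K/4}$. Then*

$$\mathbb E\min_\pi\sum_{j:\hat z_j\ne\pi(z_j)}\lambda_j\le C\,\frac{\sqrt{pV}}G .$$

**Theorem 2** (Minimax rate)**.** *Consider parameters in $\mathcal P$ and independent centered noise with $V\le\sigma^2p^K$.*

*(i) If*

$$\frac{\alpha\Delta}\sigma\ge C_1L_p\,r^{(K+1)/2}p^{-K/4},\tag{4}$$

*then*

$$\mathbb E\,\ell(\hat z,z)\le C\,\frac\sigma{\alpha\Delta}\Big(\frac rp\Big)^{(K-1)/2}.$$

*For $\sigma$-sub-Gaussian noise, $L_p$ may be replaced by $1$ in (4).*

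*(ii) If $\Delta\le1$ and $p/r\ge C$, then every estimator $\tilde z$ satisfies*

$$\sup\mathbb E\,\ell(\tilde z,z)\ge c\min\Big\{1,\frac\sigma{\alpha\Delta}\Big(\frac rp\Big)^{(K-1)/2}\Big\},$$

*where the supremum is over these parameters and noise laws. If the noise is restricted to be i.i.d. $N(0,\sigma^2)$, the same bound holds with $1/p$ in place of $r/p$.*

With lighter tails, the same algorithm has an exponential guarantee for each node.

**Theorem 3** (Individual nodes)**.** *Let the parameters lie in $\mathcal P$, and assume one of the following.*

*(a) The noise is $\sigma$-sub-Gaussian, and (4) holds with $L_p$ replaced by $1$. Put $\psi_j=\theta_j^2/\sigma^2$.*

*(b) The entries of $\mathcal A$ are Bernoulli or Poisson, $0\le\mathcal S\le\rho$ entrywise, and (4) holds with $\sigma^2=2^K\rho$. Put $\psi_j=\theta_j/\rho$.*

*Then there are an event $\Omega$ with $\mathbb P(\Omega^c)\le\exp(-cp^{K/2})$ and a data-dependent permutation $\pi$ such that, for every $j$,*

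$$\mathbb P\big(\Omega\cap\{\hat z_j\ne\pi(z_j)\}\big)\le2\exp\big(-c\,\psi_j\,\alpha^2\Delta^2(p/r)^{K-1}\big).$$

The proofs of the upper bounds rest on three lemmas. Put $T_a=\sum_{j\in I_a}X_j$, so that $X_j=\lambda_jT_{z_j}$. Define

$$g(\Sigma)=\min_{a\ne b}\min_{t\ge0}\|T_a-tT_b\|_\Sigma,\qquad \eta=\eta(\mathcal E)=\max_{\Sigma\in\mathcal Q}\sum_j\|E_j\|_\Sigma .$$

**Lemma 1** (The cost measures the separation)**.** *Suppose that $\sum_{i\in J\cap I_a}\lambda_i\ge1/2$ for all $a$. Then, for all $\Sigma\in\mathcal Q$,*

$$g(\Sigma)/4-\eta\le F_J(\Sigma)\le g(\Sigma)+5\eta .$$

*If also $\eta\le G/220$, then $g(\Sigma_J)\ge G/10$.*

**Lemma 2** (A misclassified node has a noisy row)**.** *Let $c_0=10^{-4}/(M+1)$. If $\eta\le c_0G$, there is a permutation $\pi$ such that, for every $j$,*

$$\hat z_j\ne\pi(z_j)\quad\Longrightarrow\quad\|E_j\|_{\Sigma_{-j}}>\lambda_jG/200 .$$

**Lemma 3** (Uniform noise bound)**.** *We have $\mathbb E\eta\le CL_p\,p^{K/4}\sqrt V$. For $\sigma$-sub-Gaussian noise, we also have $\mathbb E\eta\le C\sigma p^{3K/4}$.*

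The argument proceeds as follows.

1. Some norm in $\mathcal Q$ separates the clusters by $G$. By Lemma 1, the learned norms do so up to a constant (Section 2).
2. Weighted k-median then labels most of each cluster correctly, including any node that dominates its cluster. The remaining errors obey Lemma 2 (Section 3).
3. Lemma 3 shows that $\eta\le c_0G$ is likely (Section 4).
4. Since $\Sigma_{-j}$ is independent of $E_j$ and has unit diagonal, $\mathbb E\|E_j\|_{\Sigma_{-j}}^2=v_j$. Thus the factor $p^{K/4}$ enters the signal condition but not the error rate (Section 5).

Section 6 proves the lower bound. We will use the standard normalization inequality (Lemma 3 in [12]),

$$\max(\|v\|_\Sigma,\|w\|_\Sigma)\,\|v^\Sigma-w^\Sigma\|_\Sigma\le2\|v-w\|_\Sigma.\tag{5}$$

When $\|v\|_\Sigma\ge\|w\|_\Sigma$, the left side is at most $\|v-w\|_\Sigma+\|v\|_\Sigma-\|w\|_\Sigma$, which proves it.

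## 2 Norm

We prove Lemma 1. Fix $\Sigma$, and write $\|\cdot\|=\|\cdot\|_\Sigma$ and $g=g(\Sigma)$.

1. We begin with the lower bound. Put
$$h(a,k)=\min_{t\ge0}\|T_a-tA_k\|,\qquad J_a=\{k\in J:h(a,k)<g/2\}.$$
The sets $J_a$ are disjoint. Otherwise, for some $a\ne b$ and $0\le s\le s'$, both $\|T_a-sA_k\|$ and $\|T_b-s'A_k\|$ would be less than $g/2$. Taking $t=s/s'$, or $t=0$ if $s'=0$, would give $\|T_a-tT_b\|<g$.

   Let $(x,y)$ be feasible and put $Y_a=\sum_{k\in J_a}y_k$. Disjointness gives $\sum_a(1-Y_a)_+\ge1$. For $i\in J\cap I_a$,
$$\sum_kx_{ik}\min_{t\ge0}\|A_i-tA_k\|\ge\lambda_i\sum_kx_{ik}h(a,k)-\|E_i\|\ge\lambda_i(1-Y_a)_+\frac g2-\|E_i\|.$$
Summing over $i\in J$ gives $F_J(\Sigma)\ge g/4-\eta$.

2. For the upper bound, choose $a\ne b$ and $t$ with $\|T_a-tT_b\|=g$. We may assume $t\le1$, since otherwise we can exchange $a,b$ and use $1/t$.

   For each label $d$, put $\eta_d=\sum_{i\in I_d}\|E_i\|$, and choose $k_d\in J\cap I_d$ minimizing $\|E_k\|/\lambda_k$. This minimum is at most $2\eta_d$. Open the $r-1$ rays through $A_{k_d}$ with $d\ne a$. Then
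$$\Big\|A_i-\frac{\lambda_i}{\lambda_{k_d}}A_{k_d}\Big\|\le\|E_i\|+2\lambda_i\eta_d\qquad(i\in I_d,\ d\ne a),$$
$$\Big\|A_i-\frac{t\lambda_i}{\lambda_{k_b}}A_{k_b}\Big\|\le\lambda_ig+\|E_i\|+2\lambda_i\eta_b\qquad(i\in I_a).$$
The total cost is at most $g+5\eta$.

3. Let $\xi_{k,a}$ be independent uniform signs. Set $w_l=\prod_{k=1}^{K-1}\xi_{k,z_{l_k}}$ and $\Sigma_0=\mathbb E\,ww^T\in\mathcal Q$. Then $\|v\|_{\Sigma_0}$ is the Euclidean norm of the vector of the $r^{K-1}$ block sums of $v$. The block sums of $T_a$ form $B_a$, so $g(\Sigma_0)=G$. By (2) and the two bounds above,
$$g(\Sigma_J)\ge\tfrac12F_J(\Sigma_0)-5\eta\ge G/8-11\eta/2 .$$
This is at least $G/10$ when $\eta\le G/220$. ∎

## 3 k-median

We prove Lemma 2. Write $\|\cdot\|=\|\cdot\|_{\hat\Sigma}$, $g=g(\hat\Sigma)$, $\tau_a=\|T_a\|$ and $u_a=T_a/\tau_a$. Lemma 1 gives $g\ge G/10$, so $(M+1)\eta\le g/1000$. By the definition of $g$,

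$$\tau_a\ge g,\qquad\|u_a-u_b\|\ge\frac g{\min(\tau_a,\tau_b)}\quad(a\ne b).\tag{6}$$

We also have $|\omega_i-\lambda_i\tau_{z_i}|\le\|E_i\|$, and hence $|\omega(I_a)-\tau_a|\le\eta\le\tau_a/1000$.

1. We first control the initial labels. By (5), the true labels with centers $u_a$ have k-median cost at most $2\eta$. By (3) and the triangle inequality,
$$\sum_i\omega_i\|\hat x_{z_i^{(0)}}-u_{z_i}\|\le2(M+1)\eta\le g/500.\tag{7}$$
Averaging over $I_a$ shows that some center lies within $g/(250\tau_a)$ of $u_a$. By (6), these centers are distinct for distinct $a$. Rename the estimated labels so that the center near $u_a$ is $\hat x_a$. This fixes $\pi$.

   If $z_i=b$ and $z_i^{(0)}=a\ne b$, the distance in (7) is at least $g/(2\min(\tau_a,\tau_b))$. Therefore, for every $a$,
$$\omega(I_a\,\triangle\,\hat I_a)\le\tau_a/250,\qquad|\omega(\hat I_a)-\tau_a|\le\tau_a/200.\tag{8}$$

2. Next we treat the hubs. A hub in $\hat I_a$ has weight above $0.24\tau_a$, so it lies in $I_a$ by (8). Conversely, if $j\in I_a$ and $\lambda_j>1/2$, then $\omega_j\ge0.499\tau_a$. By (8), such a node lies in $\hat I_a$ and is a hub. Thus all hubs are labeled correctly, and every other node has $\lambda_j\le1/2$.

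3. Fix a node $j$ that is not a hub. Let $\|\cdot\|',g',\tau'_a,u'_a$ be the quantities above computed with $\Sigma_{-j}$. By step 2, Lemma 1 applies to $[p]\setminus\{j\}$. Hence $g'\ge G/10$, and (6) holds for the primed quantities.

   Call $i$ *clean* if $\|E_i\|'\le\lambda_ig'/20$. By (5), a clean node in $I_a$ satisfies
$$\|A_i^{\Sigma_{-j}}-u_a'\|'\le g'/(10\tau_a').\tag{9}$$
The nodes of $I_a$ that are not clean have total share at most $20\eta/g'\le1/50$. Their $\omega$-weight is therefore at most $\tau_a/50+\eta\le0.021\tau_a$. By (8), clean members of $I_a$ carry more than half of the weight of $\hat I_a$. It follows that
$$\big|\mu_a-\|A_j^{\Sigma_{-j}}-u'_a\|'\big|\le g'/(10\tau'_a).$$

   Suppose that $j$ is clean and $z_j=b$. For $a\ne b$, put $d=\|u'_a-u'_b\|'$. The last display, (6) and (9) give $\mu_b\le d/5$ and $\mu_a\ge4d/5$. So $\hat z_j=b$.

   A misclassified $j$ is therefore not clean, which gives $\|E_j\|'>\lambda_jg'/20\ge\lambda_jG/200$. ∎

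## 4 Noise

We prove Lemma 3. Below, $\|\cdot\|$ is the operator norm and $\xi$ denotes independent uniform signs. We use three known inequalities.

- *Grothendieck's inequality.* For real $W_{st}$ and unit vectors $f_s,w_t$, we have $\sum W_{st}\langle f_s,w_t\rangle\le2\max_{x_s,y_t=\pm1}\sum W_{st}x_sy_t$.
- *Matrix Khintchine* [17, Theorem 4.1.1]. For fixed $N\times N$ matrices $H_e$,
$$\mathbb E\Big\|\sum\xi_eH_e\Big\|\le\sqrt{2\log(2N)}\,\max\Big(\Big\|\sum H_eH_e^T\Big\|,\Big\|\sum H_e^TH_e\Big\|\Big)^{1/2}.$$
- *Matrix Chernoff* [17, Theorem 5.1.1]. For independent positive semidefinite $N\times N$ matrices with $\|P_e\|\le h$, we have $\mathbb E\|\sum P_e\|\le2\|\sum\mathbb EP_e\|+h\log N$.

Since $\eta(\cdot)$ is a norm, symmetrization gives $\mathbb E\eta(\mathcal E)\le2\mathbb E\eta(\xi\circ\mathcal E)$, where $\circ$ is the entrywise product. Also $\mathbb E\|\mathcal E\|_F\le\sqrt V$. For the first claim it thus suffices to show that every fixed array $W$ satisfies

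$$\mathbb E\,\eta(\xi\circ W)\le CL_p\,p^{K/4}\|W\|_F.\tag{10}$$

In this section a column index is written as $(a,b)$, where $a$ and $b$ collect complementary groups of the $K-1$ coordinates.

1. **Arrays with few fibers.** Suppose that $b$ takes $n$ values and that $W_{i,ab}=0$ unless $(i,a)$ lies in a set $\mathcal H$. We claim that
$$\mathbb E\,\eta(\xi\circ W)\le C\sqrt{|\mathcal H|+n}\,\|W\|_F.\tag{11}$$
Write $\Sigma\in\mathcal Q$ as the Gram matrix of unit vectors $w_{ab}$. By (Q2), the families $(w_{ab})_b$ all have the same Gram matrix. Hence $w_{ab}=O_aw_b$ for orthogonal matrices $O_a$ and unit vectors $w_b$. With $Z=\xi\circ W$ and suitable unit vectors $f_i$,
$$\sum_i\|Z_i\|_\Sigma=\sum_{(i,a)\in\mathcal H}\sum_bZ_{i,ab}\langle O_a^Tf_i,w_b\rangle\le2\max_{x,y=\pm1}\sum Z_{i,ab}x_{ia}y_b .$$
The right side does not involve $\Sigma$. The maximum is over $2^{|\mathcal H|+n}$ variables, each $\|W\|_F$-sub-Gaussian. This proves (11).

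   For even $K$, let $b$ collect $K/2$ coordinates and let $\mathcal H$ contain all pairs $(i,a)$. Then $|\mathcal H|=n=p^{K/2}$, which proves (10).

2. **Decoupling.** From now on $K$ is odd, and $a,b$ each take $n=p^{(K-1)/2}$ values. Let $Z$ have independent centered entries, and let $Z'$ be an independent copy. Define the $n^2\times n^2$ matrix
$$R_{ab',\,a'b}=\sum_iZ_{i,ab}Z'_{i,a'b'} .$$
For every fixed positive diagonal matrix $D$,
$$\mathbb E\max_{\Sigma\in\mathcal Q}\sum_i\|Z_i\|_\Sigma^2\le\mathbb E\|Z\|_F^2+4\operatorname{tr}(D)\,\mathbb E\|D^{-1/2}RD^{-1/2}\|.\tag{12}$$

   The diagonal of $\Sigma$ contributes $\|Z\|_F^2$. For the other terms we use the usual decoupling argument [19, Section 6.1]. Split the entries at random into two sets, keep the products from the first set to the second, and replace the second set by its copy. The missing terms of the full bilinear form then have conditional mean zero. Two applications of Jensen's inequality bound the off-diagonal contribution by
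$$4\,\mathbb E\max_\Sigma\sum Z_{i,ab}Z'_{i,a'b'}\Sigma_{ab,a'b'} .$$
By (Q1), this sum equals $\langle R,\Sigma\rangle$. Write $\Sigma=\Phi\Phi^T$, where $\Phi$ has unit rows. Then
$$\langle R,\Sigma\rangle\le\|D^{1/2}\Phi\|_F^2\,\|D^{-1/2}RD^{-1/2}\|,$$
and $\|D^{1/2}\Phi\|_F^2=\operatorname{tr}D$. This proves (12).

3. **Removing heavy fibers.** Put $s_i=\|W_i\|_2$, discard the rows with $s_i=0$, and set
$$\kappa=\frac1n\sqrt{\frac p{\log p}} .$$
Call $(i,a)$ heavy if $\sum_bW_{i,ab}^2>\kappa s_i^2$, and define heavy pairs $(i,b)$ in the same way. There are at most $p/\kappa=n\sqrt{p\log p}$ heavy pairs of each type.

   Split $W$ into the entries in heavy pairs $(i,a)$, the remaining entries in heavy pairs $(i,b)$, and the rest. Since $n\sqrt p=p^{K/2}$, inequality (11) gives the bound in (10) for the first two parts.

   Write the third part as $s_iU_{i,ab}$, and put $Z=\xi\circ U$. By Cauchy–Schwarz, it remains to prove
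$$\mathbb E\max_\Sigma\sum_i\|Z_i\|_\Sigma^2\le Cn\sqrt{p\log p}.\tag{13}$$

4. **The light part.** Let $q_{ia}=\sum_bU_{i,ab}^2$ and $\bar q_{ib}=\sum_aU_{i,ab}^2$. All these numbers are at most $\kappa$, and $\sum_aq_{ia}=\sum_b\bar q_{ib}\le1$. Choose the diagonal entries
$$D_{ab}=\frac1{n^2}+\frac1p\sum_iq_{ia}\bar q_{ib},$$
so that $\operatorname{tr}D\le2$ and $\|D^{-1}\|\le n^2$. Given $Z'$, we have $D^{-1/2}RD^{-1/2}=\sum\xi_{i,ab}H_{iab}$, where
$$H_{iab}=U_{i,ab}\,D^{-1/2}\Big(\sum_{a',b'}Z'_{i,a'b'}\,e_{ab'}e_{a'b}^T\Big)D^{-1/2}.$$
With $\zeta_{ia'}=(Z'_{i,a'b'})_{b'}$,
$$\sum_{i,a,b}H_{iab}H_{iab}^T\preceq n^2\sum_{i,a'}D^{-1/2}\big(\operatorname{diag}(q_{i\cdot})\otimes\zeta_{ia'}\zeta_{ia'}^T\big)D^{-1/2}.$$
The summands on the right are independent and positive semidefinite, with norm at most $n^2\kappa^2$. The mean of their sum is diagonal, with entries $\sum_iq_{ia}\bar q_{ib'}/D_{ab'}\le p$. Matrix Chernoff gives
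$$\mathbb E\Big\|\sum H_{iab}H_{iab}^T\Big\|\le Cn^2(p+n^2\kappa^2\log p)\le Cn^2p .$$
The same argument with the vectors $(Z'_{i,a'b'})_{a'}$ bounds $\sum H_{iab}^TH_{iab}$. Matrix Khintchine now yields
$$\mathbb E\|D^{-1/2}RD^{-1/2}\|\le Cn\sqrt{p\log p}.$$
Since $\|Z\|_F^2\le p\le n$, inequality (12) proves (13), and hence (10).

5. **Sub-Gaussian noise.** For even $K$, the second claim follows from the first, because $V\le\sigma^2p^K$. For odd $K$, take $Z=\xi\circ\mathcal E$ and $D=\mathrm{Id}$ in (12). We show that $\mathbb E\|R\|\le C\sigma^2n\sqrt p$.

   The odd moments of the entries of $Z$ vanish, and their even moments are at most those of $N(0,C^2\sigma^2)$. Expanding the trace shows that $\mathbb E\operatorname{tr}(RR^T)^k$ is at most $(C\sigma)^{4k}$ times its value for standard Gaussian entries.

   In the Gaussian case, after a permutation of columns, $R$ has the law of $\sum_i\Gamma_i\otimes\Gamma_i'$, where the factors are independent standard Gaussian $n\times n$ matrices. Thus
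$$\mathbb E\operatorname{tr}(RR^T)^k=\sum_{\mathbf i\in[p]^{2k}}\phi(\mathbf i)^2,\qquad\phi(\mathbf i)=\mathbb E\operatorname{tr}\big(\Gamma_{i_1}\Gamma_{i_2}^T\cdots\Gamma_{i_{2k-1}}\Gamma_{i_{2k}}^T\big).$$
Wick's formula gives $0\le\phi(\mathbf i)\le\phi_*:=\mathbb E\operatorname{tr}(\Gamma_1\Gamma_1^T)^k$. Also $\sum_{\mathbf i}\phi(\mathbf i)=p^k\phi_*$, because $\sum_i\Gamma_i$ has the law of $\sqrt p\,\Gamma_1$. The trace moment is therefore at most $p^k\phi_*^2$.

   For $k=\lceil\log n\rceil$, the standard bound on the norm of a Gaussian matrix gives $\phi_*\le n(Cn)^k$. Taking $2k$-th roots proves the bound on $\mathbb E\|R\|$. Finally, by Cauchy–Schwarz and (12),
$$\mathbb E\eta\le2\sqrt p\,\big(\sigma^2pn^2+C\sigma^2n^3\sqrt p\big)^{1/2}\le C\sigma p^{3K/4}.\qquad∎$$

## 5 Rates

Let $\Omega=\{\eta\le c_0G\}$. Under the hypotheses of Theorem 1, Lemma 3 gives $\mathbb E\eta\le c_0G/2$ once $C_0$ is large. Every $\Sigma\in\mathcal Q$ has unit diagonal, so $\eta$ and $\|E_j\|_\Sigma$ are $1$-Lipschitz in each noise entry.

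1. **Proof of Theorem 1.** The Efron–Stein inequality gives $\operatorname{Var}(\eta)\le V$. Hence $\mathbb P(\Omega^c)\le CV/G^2$. Since $\Sigma_{-j}$ is a function of the rows other than $j$,
$$\mathbb E\big[\|E_j\|_{\Sigma_{-j}}^2\,\big|\,\Sigma_{-j}\big]=v_j.\tag{14}$$
By Lemma 2 and $\sum_j\lambda_j=r$,
$$\mathbb E\min_\pi\sum_{j:\hat z_j\ne\pi(z_j)}\lambda_j\le\frac{200}G\sum_j\sqrt{v_j}+\frac{CrV}{G^2}\le C\frac{\sqrt{pV}}G .$$
The last step uses $r\le p$ and $G\ge\sqrt{pV}$, which follows from either hypothesis. ∎

2. **Proof of Theorem 2(i).** On $\mathcal P$ we have $m_a\asymp p/r$. The Euclidean case of (5) gives $\|S_a-tS_b\|_2\ge\frac12\Delta\|S_a\|_2$ for $a\ne b$ and $t\ge0$. Therefore
$$G\ge\tfrac12\big(\min_am_a\big)^Kr^{(K-1)/2}\alpha\Delta\ge c\,p^Kr^{-(K+1)/2}\alpha\Delta.\tag{15}$$
So (4), or its sub-Gaussian version, implies the corresponding hypothesis of Theorem 1. Since $\theta_j/p\le C\lambda_j/r$,
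$$\mathbb E\,\ell(\hat z,z)\le\frac{C\sigma p^{(K+1)/2}}{rG}\le C\frac\sigma{\alpha\Delta}\Big(\frac rp\Big)^{(K-1)/2}.\qquad∎$$

3. **Proof of Theorem 3.** Let $f$ be $1$-Lipschitz in each of the independent variables $\epsilon_e$. Given the past, each Doob martingale difference of $f$ is a centered $1$-Lipschitz function of one $\epsilon_e$. Symmetrizing it with an independent copy $\epsilon'_e$, as in [15], gives
$$\mathbb Ee^{t(f-\mathbb Ef)}\le\prod_e\mathbb E\cosh\big(t(\epsilon_e-\epsilon_e')\big).$$
In case (a), each factor is at most $e^{t^2\sigma^2}$. In case (b), it is at most $e^{2t^2\operatorname{Var}\epsilon_e}$ for $|t|\le1$. If there are $n$ variables with total variance at most $v$, it follows that
$$\mathbb P(f-\mathbb Ef>s)\le\begin{cases}\exp(-s^2/(4n\sigma^2))&\text{in case (a)},\\ \exp(-s^2/(8v+2s))&\text{in case (b)}.\end{cases}\tag{16}$$

   Apply (16) to $\eta$ with $s=c_0G/2$. In case (b), both $V$ and $G$ are at most the sum of the entries of $\mathcal X$, which is at most $\rho(2p)^K=\sigma^2p^K$. In both cases (4) and (15) then give
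$$\mathbb P(\Omega^c)\le\exp\big(-cG^2/(\sigma^2p^K)\big)\le\exp(-cp^{K/2}).$$

   By Lemma 2 and (15), an error at $j$ on $\Omega$ requires
$$\|E_j\|_{\Sigma_{-j}}>t_j:=c\,\theta_j\,p^{K-1}r^{-(K-1)/2}\alpha\Delta .$$
Put $\bar v_j=\sigma^2p^{K-1}$ in case (a) and $\bar v_j=\theta_j\rho(2p)^{K-1}$ in case (b), so that $v_j\le\bar v_j$. In case (b) we also have $t_j\le C\bar v_j$, since $\alpha\le\rho$ and $\Delta\le2$.

   If $t_j\ge2\sqrt{\bar v_j}$, condition on $\Sigma_{-j}$ and use (14) and (16). The probability of an error at $j$ on $\Omega$ is then at most $2\exp(-ct_j^2/\bar v_j)$. For smaller $t_j$, this bound is trivial when $c$ is small. Substituting $t_j$ and $\bar v_j$ completes the proof. ∎

## 6 Lower bound

We prove Theorem 2(ii). Choose $\gamma\in(0,1/4]$ so that $1\pm2\gamma\in[1/\beta,\beta]$ and $(1-2\gamma)/(1+2\gamma)\ge1-\delta$. Assume $p/r\ge1/\gamma$, and put $k=\lfloor\gamma p/r\rfloor$.

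1. Split the $r$ labels into groups of size two or three. Start from an assignment whose cluster sizes are within one of $p/r$. In each cluster, declare $k$ nodes *free* and give them degree $t\in(0,1]$. Give the other nodes degree $1$.

   Each free node may keep its label or take the cyclically next label in its group. This defines $2^{rk}$ assignments. In each of them, $m_a\le|I_a|$ and both numbers lie in $[(1-2\gamma)p/r,(1+2\gamma)p/r]$. The first two conditions of $\mathcal P$ therefore hold.

2. With $h=3^{(K-1)/2}$, define the symmetric core
$$\mathcal S_{a_1,\ldots,a_K}=r^{(K-1)/2}\alpha\big(\mathbf 1\{a_1,\ldots,a_K\text{ lie in one group}\}+3h\Delta\,\mathbf 1\{a_1=\cdots=a_K\}\big).$$
Measure lengths in units of $r^{(K-1)/2}\alpha$. Two rows from one group have the same norm, which lies in $[1,4h]$, and their distance is $3\sqrt2h\Delta$. Rows from different groups are orthogonal. Hence the other two conditions of $\mathcal P$ hold.

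3. Put $N(0,s^2)$ noise on the entries whose $K$ nodes have labels in one group, and no noise elsewhere. This set of entries is the same for all our assignments, and its size is at most $r(6p/r)^K$. So $s^2=6^{-K}\sigma^2r^{K-1}$ gives $V\le\sigma^2p^K$.

   Switching one free node changes only noisy entries. It changes at most $2K(2p/r)^{K-1}$ of them, each by at most $3ht\,r^{(K-1)/2}\alpha\Delta$. The Kullback–Leibler divergence between the two laws is thus at most $Ct^2p^{K-1}\alpha^2\Delta^2/s^2$. Choose
$$t=c\min\Big\{1,\frac{s}{\alpha\Delta\,p^{(K-1)/2}}\Big\}$$
with $c$ small. By Pinsker's inequality, their total variation distance is at most $1/2$.

4. For fixed $\theta$, the loss $\ell$ is a pseudometric. Between two of our assignments the identity permutation is optimal. Indeed, each label that a permutation moves costs at least $p/(2r)$ on nodes of degree $1$, and saves at most $2kt\le p/(2r)$ on free nodes. On our family, $\ell$ is therefore $t/p$ times the Hamming distance.

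   Replacing $\tilde z$ by a nearest member of the family at most doubles its loss. Assouad's lemma now gives
$$\sup\mathbb E\,\ell(\tilde z,z)\ge\frac{t\,rk}{8p}\ge\frac{\gamma t}{16},$$
which is the first claim. With $N(0,\sigma^2)$ noise on every entry, the same argument applies with $s=\sigma$ and gives the second claim. ∎

**Remark 1** (Comparison with Hu's bound)**.** Fix $r$, so that the $\ell_1$ and $\ell_2$ versions of the gap $\Delta$ are equivalent. For sub-Gaussian noise, our signal condition says that the right side of (1) is below a small constant. Throughout that range, Theorem 2 improves the rate in (1) by the factor $p^{(K-2)/4}$, and no estimator can improve it further in order. Our bound is in expectation, whereas (1) is stated with high probability. For every $K\ge2$, the tail assumption can be replaced by a bound on the average variance, at the cost of $L_p$ in the signal condition.

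**Remark 2** (Other work)**.** The closest later result is that of Hu and Wang [13], who refine a weighted k-means initialization by an angle-based iteration. For fixed $r$ and homoskedastic sub-Gaussian noise, they obtain exponential error and exact recovery when $\Delta^2/\sigma^2\gtrsim p^{-K/2}\log p$. They assume that the degrees are bounded below and balanced across clusters in $\ell_2$. Their Bernoulli guarantee uses the exponent $\lfloor K/2\rfloor$ in place of $K/2$.

Theorem 3(a) removes the logarithm and both degree assumptions. It allows unequal variances, so it covers dense Bernoulli data at the exponent $K/2$. For $K\ge3$, a union bound gives exact recovery with probability $1-O(1/p)$ as soon as $\min_j\theta_j\ge Cp^{-(K-2)/4}\sqrt{\log p}$.

Ke, Shi and Xia [14] treat degree-corrected hypergraphs under singular value conditions, which we do not need. Without degree correction, Han et al. [9] treat sub-Gaussian noise, Zhou and Chen [20] treat heteroskedastic noise under a tail condition, and Välimaa and Leskelä [18] treat sub-Poisson data. These three results are governed by the largest entrywise noise level rather than the average. Heavy tails have been studied for rank-one spikes in [2, 5].

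**Remark 3** (Sources of the methods)**.** Weighted k-median followed by leave-one-out refinement was used for degree-corrected networks by Gao et al. [6]. Guédon and Vershynin [7] brought Grothendieck's inequality to community detection. Section 4 adapts the Cauchy–Schwarz argument for odd-order tensors [3, 10], the removal of heavy fibers from semirandom refutation [1], and diagonal reweighting [11]. The Gaussian moment comparison is of the kind used in [8, 16]. We have not found the choice of norm in (2), or Lemma 1, in earlier work.

**Remark 4** (Limits)**.** We assume that $r$ is known and that all entries are independent, so symmetrized noise is not covered. The running time is a polynomial of high degree. We prove no computational lower bound, although [9, 13] give conditional hardness of exact recovery below the exponent of $p$ in (4). We do not claim that $L_p$ or the power of $r$ in (4) is necessary. In particular, for odd $K$ and sparse counts without degree correction, [18] proves consistency at a density lower than ours by a factor $\sqrt{\log p}$.

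## References

[1] J. Abascal, V. Guruswami and P. K. Kothari. Strongly refuting all semi-random Boolean CSPs. *SODA*, 2021.

[2] A. Auddy and M. Yuan. On estimating rank-one spiked tensors in the presence of heavy tailed errors. arXiv:2107.09660.

[3] B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. *COLT*, 2016.

[4] M. Charikar, S. Guha, É. Tardos and D. B. Shmoys. A constant-factor approximation algorithm for the k-median problem. *J. Comput. System Sci.*, 2002.

[5] J. Ding, S. B. Hopkins and D. Steurer. Estimating rank-one spikes from heavy-tailed noise via self-avoiding walks. arXiv:2008.13735.

[6] C. Gao, Z. Ma, A. Y. Zhang and H. H. Zhou. Community detection in degree-corrected block models. *Ann. Statist.*, 2018.

[7] O. Guédon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields*, 2016.

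[8] U. Haagerup and S. Thorbjørnsen. Random matrices and K-theory for exact C\*-algebras. *Doc. Math.*, 1999.

[9] R. Han, Y. Luo, M. Wang and A. R. Zhang. Exact clustering in tensor block model: statistical optimality and computational limit. *J. R. Stat. Soc. Ser. B*, 2022.

[10] S. B. Hopkins, J. Shi and D. Steurer. Tensor principal component analysis via sum-of-squares proofs. *COLT*, 2015.

[11] J.-T. Hsieh, P. K. Kothari and S. Mohanty. A simple and sharper proof of the hypergraph Moore bound. *SODA*, 2023.

[12] J. Hu. k-median or k-means. Note, August 27, 2021.

[13] J. Hu and M. Wang. Multiway spherical clustering via degree-corrected tensor block models. *IEEE Trans. Inform. Theory*, 2023.

[14] Z. T. Ke, F. Shi and D. Xia. Community detection for hypergraph networks via regularized tensor power iteration. arXiv:1909.06503.

[15] A. Kontorovich. Concentration in unbounded metric spaces and algorithmic stability. *ICML*, 2014.

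[16] G. Pisier. Random matrices and subexponential operator spaces. *Israel J. Math.*, 2014.

[17] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

[18] I. Välimaa and L. Leskelä. Consistent spectral clustering in sparse tensor block models. arXiv:2501.13820, version of December 2026.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] Y. Zhou and Y. Chen. Heteroskedastic tensor clustering. arXiv:2311.02306.
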